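\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[textwidth=14cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Worst-Case Convergence Rate of Alternating Projections for
Nonnegative Low Rank Matrix Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many iterations are needed, in the worst case, by the
alternating projection algorithm of Song and Ng for Nonnegative Low Rank Matrix
(NLRM) approximation. The known linear rates are local, and their constants
depend on a point that is not known in advance. We show that the number of
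iterations can be bounded in terms of the target rank $r$ and the accuracy
alone, for all nonnegative matrices of all sizes. There are two main conclusions.
(i) For fixed $r$, the worst-case number of iterations needed to come within
relative distance $\delta$ of the limit has order $\delta^{-2}$ if $2\le r\le6$,
and order $\delta^{-(r-2)/2}$ if $r\ge7$. We also find the exact order for each
matrix size. The size affects this order if and only if $r\ge7$.
(ii) No bound is independent of both rank and size: the iterates can remain at a
constant relative distance from their limit for $\exp(c\sqrt r)$ steps.
The upper bound comes from a global gradient inequality for the negative part of
a low rank matrix. It needs no angle condition and no singular value gap.
\end{abstract}

\noindent
Keywords: Nonnegative matrix, low rank approximation, alternating projections,
iteration complexity, gradient inequality

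\vspace{3mm}
\noindent
AMS subject classifications. 65F55, 65K10, 90C26, 15B48.

\section{Introduction}

Images, word counts, gene expression levels and discretized probability
densities are stored as matrices with nonnegative entries. One often wants to
compress such a matrix without creating negative values. Nonnegative matrix
factorization \cite{LS} does this by making both factors nonnegative. The
Nonnegative Low Rank Matrix (NLRM) approximation of Song and Ng \cite{SN}
constrains only the product. Their algorithm repeatedly truncates a singular
value decomposition (SVD) and sets the negative entries to zero. Versions of it
have been developed with tangent spaces \cite{SNJ}, with sketching \cite{MB},
for tensors \cite{JNPS}, and for kinetic simulations \cite{WBQZ}.

The cost of one step is well understood. We ask about the number of steps:
\emph{can it be bounded in advance, from the rank and the required accuracy
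alone?}

\subsection{Related Work}

The closest earlier result is Theorem 3 of \cite{SN}, which is based on the work
of Andersson and Carlsson \cite{AC}. It asserts linear convergence when the input
is close enough to a nontangential point of the intersection. Both the
neighborhood and the rate depend on that point. The analysis in \cite{SNJ} is of
the same kind. Lewis, Luke and Malick \cite{LLM} proved local linear convergence
for regular nonconvex sets that meet transversally. Budzinskiy \cite{Bud}
extended this to quasioptimal projections, with NLRM approximation as a
motivating example.

Without transversality, the usual tool is the {\L}ojasiewicz inequality
\cite{ABRS,NR,ZL}. It is applied to nonnegative low rank tensors in \cite{JNPS}.
This approach gives convergence at a polynomial rate, but the exponent and the
constant are unspecified and depend on the limit. The exponents available from
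general results on polynomials are exponentially small in the number of
variables. For example, the exponent obtained in \cite{CSZ} for $m$-by-$n$
matrices under a rank constraint and affine constraints is
$1/(4\cdot9^{n(m+n-r)-1})$.

Pythagoras' theorem shows that the negative part of the $k$-th low rank iterate
has relative norm at most $k^{-1/2}$. This does not say how far the iterates
still have to move. We know of no earlier bound on that distance which holds
uniformly over all inputs, and of no earlier matching lower bound.

\subsection{The Contribution}

Let $A$ be a nonnegative matrix with $\|A\|_F=1$. Let $Y_k$ and $X_k$ be the low
rank and the nonnegative iterates, and let $X_\infty$ be their limit. Our results
are as follows.

\begin{itemize}
\item For fixed $r$, the worst cases over all $A$ of all sizes have the following
exact orders.
\begin{center}
\renewcommand{\arraystretch}{1.3}
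\begin{tabular}{|l||c|c|c|}
\hline
Rank & $\|X_k-X_\infty\|_F$ & $\|X_k-Y_k\|_F$ & Steps for accuracy $\delta$\\
\hline
$2\le r\le6$ & $k^{-1/2}$ & $k^{-1}$ & $\delta^{-2}$\\
$r\ge7$ & $k^{-2/(r-2)}$ & $k^{-1/2-2/(r-2)}$ & $\delta^{-(r-2)/2}$\\
\hline
\end{tabular}
\end{center}

\item For $m$-by-$n$ matrices with $m\ge n>r\ge7$, the worst-case number of steps
has order
\[
\min\big\{\delta^{-(r-2)/2},\ n^{(r-6)/(r-2)}\delta^{-2}\big\}.
\]
For $2\le r\le6$, the order $\delta^{-2}$ is already attained when $n=r+1$. The
constant in our error estimate is polynomial in $r$. Hence the number of steps is
always polynomial in $n$ and $1/\delta$.

\item When both rank and size are unrestricted, no number of steps guarantees
$\|X_k-X_\infty\|_F<1/8$.
\end{itemize}

The main difficulty is that the low rank matrices do not form a convex set. A
nearby feasible matrix therefore does not imply that the algorithm makes
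progress, and we have to bound the progress of a single step at every low rank
matrix. This is done in Theorem \ref{th1}.

Section 2 gives the algorithm and the upper bounds. Section 3 gives the examples
for the lower bounds, and Section 4 lists some open questions. The proofs are in
the Supplementary Information.

\section{The Global Convergence Rate}

Throughout, $m\ge n\ge r\ge1$ and
\[
\mathcal V_r=\{X\in\R^{m\times n}:\ \rank(X)\le r,\ X\ge0\}.
\]
We allow rank less than $r$ so that this set is closed. The entrywise positive
and negative parts of $Y$ are $Y_+\ge0$ and $Y_-\ge0$, so that $Y=Y_+-Y_-$. We
write $\|\cdot\|$ for the Euclidean norm of a vector and $\|\cdot\|_2$ for the
spectral norm. Distances between matrices are in the Frobenius norm. The letter
$C$ denotes absolute constants.

The rate is described by
\begin{equation}\label{psi}
d=\max\{r,6\},\qquad \gamma=\frac12-\frac{2}{d-2},\qquad
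\psi(k)=\frac{\min\{k,n\}^{\gamma}}{\sqrt k}.
\end{equation}
Note that $0\le\gamma<1/2$, with $\gamma=0$ for $r\le6$, and that
\begin{equation}\label{scale}
\psi(Mk)\le M^{-2/(d-2)}\psi(k)\qquad(M\ge1).
\end{equation}

\subsection{The Algorithm}

\begin{algorithm}[h]
\caption{Alternating projections \cite{SN}}\label{ag1}
\textbf{Input:} a nonnegative matrix $A\in\R^{m\times n}$ and a rank $r$.\\
1: Set $X_0=A$.\\
2: \textbf{for} $k=0,1,2,\dots$\\
3: \quad let $Y_{k+1}$ be a rank-$r$ truncated SVD of $X_k$;\\
4: \quad let $X_{k+1}=(Y_{k+1})_+$.\\
5: \textbf{end}
\end{algorithm}

Ties in the truncated SVD may be broken in any way. The residuals are
\[
\eps_0=\|A-Y_1\|_F,\qquad \eps_k=\|X_k-Y_k\|_F=\|(Y_k)_-\|_F\quad(k\ge1).
\]
For a matrix $Y$, let $P$ and $Q$ be the orthogonal projectors onto its column
space and its row space, and put
\[
g(Y)=\max\{\|PY_-\|_F,\ \|Y_-Q\|_F\}.
\]
Up to a factor $\sqrt2$, this is the norm of the gradient of
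$\frac12\|Y_-\|_F^2$ along the fixed rank manifold through $Y$. One step of
Algorithm \ref{ag1} lowers $\eps_k^2$ by at least $g(Y_k)^2$. The first theorem
shows that $g(Y)$ cannot be too small compared with $\|Y_-\|_F$.

\begin{theorem}\label{th1}
Let $Y\in\R^{m\times n}$ satisfy $\rank(Y)\le r$ and $\|Y\|_F\le1$. Then, for
every $\ell\ge1$,
\[
\|Y_-\|_F^2\le 2^{15}r^5\,\ell\,g(Y)^2+2^{22}\,r\,\frac{\psi(\ell)^2}{\ell}.
\]
\end{theorem}

The free parameter $\ell$ is used as in the weak Poincar\'e inequalities of
R\"ockner and Wang \cite{RW}. Letting it grow with the iteration number gives the
rate.

\begin{theorem}\label{th2}
For every nonnegative $A\in\R^{m\times n}$, the sequences $X_k$ and $Y_k$
converge to a common limit $X_\infty\in\mathcal V_r$. For every $k\ge1$,
\begin{enumerate}
\item[(1)] $\|X_k-Y_k\|_F\le Cr^6\,k^{-1/2}\psi(k)\,\|A\|_F$;
\item[(2)] $\|X_k-X_\infty\|_F\le\sum_{j\ge k}\|X_{j+1}-X_j\|_F
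\le Cr^7\,\psi(k)\,\|A\|_F$.
\end{enumerate}
Consequently, the error of the computed matrix can be bounded after the first SVD:
\begin{enumerate}
\item[(3)] $\|A-X_\infty\|_F\le Cr^7\,\eps_0^{\,4/(d+2)}\,\|A\|_F^{1-4/(d+2)}$.
\end{enumerate}
\end{theorem}

Since $\psi(k)\le\sqrt{n/k}$, relative accuracy $\delta\in(0,1)$ is always
reached within $Cr^{14}n\delta^{-2}$ steps. We do not claim that $X_\infty$ is a
nearest point of $\mathcal V_r$ to $A$.

\section{Worst-Case Results}

We give two families of inputs. The first shows that parts (1) and (2) of Theorem
\ref{th2} are sharp in $k$ and $n$ for every $r\ge2$. The case $r=1$ is excluded
because, by the Perron--Frobenius theorem, $Y_1$ can then be chosen nonnegative.
The second family shows that the dependence on $r$ cannot be removed.

\subsection{The First Example}

Fix $k\ge1$ and $n>r\ge2$. If $r\le6$, let $p=1$ and $h=1/2$, and let $x_1$ be a
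unit vector in $\R^{r-1}$. If $r\ge7$, let $p=\min\{k,n-r\}$ and choose unit
vectors $x_1,\dots,x_p\in\R^{r-1}$ with
\[
\langle x_s,x_t\rangle\le1-h\quad(s\ne t),\qquad h=c(r)\,p^{-2/(r-2)}\le\tfrac12 .
\]
The usual volume argument on the sphere gives such vectors when $c(r)>0$ is small
enough. Define vectors in $\R\times\R^{r-1}$ by
\[
u_s=(1-h,\,x_s),\quad v_s=(1,\,-x_s),\quad w_1=(1,0),\quad
w_i=(1,\tfrac12e_{i-1})\ \ (2\le i\le r).
\]
For $0<\tau\le k^{-1/2}$, let $Z$ be the matrix
\begin{equation}\label{ex1}
[\,w_1,\dots,w_r,\tau u_1,\dots,\tau u_p\,]^T\,
[\,w_1,\dots,w_r,\tau v_1,\dots,\tau v_p\,],
\end{equation}
padded with zeros to size $m$-by-$n$. It has rank $r$. Its only negative entries
are $Z_{r+s,r+s}=-\tau^2h$ for $1\le s\le p$. To remove them without raising the
rank, one has to move about $1/\tau$ times further than their norm suggests. The
slow inputs are the nonnegative matrices near $Z_+$, with $\tau$ of order
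$k^{-1/2}$.

\begin{theorem}\label{th3}
For each $r\ge2$ there is $c_r>0$ with the following property. For all
$m\ge n>r$ and $k\ge1$, there is a nonempty open set of positive $m$-by-$n$
matrices $A$ for which
\[
\|X_k-X_\infty\|_F\ge\dist(X_k,\mathcal V_r)\ge c_r\,\psi(k)\|A\|_F
\]
and
\[
\|X_k-Y_k\|_F\ge c_r\,k^{-1/2}\psi(k)\|A\|_F .
\]
\end{theorem}

The input depends on $k$, so this theorem is compatible with eventual linear
convergence for an individual input. It shows that no linear rate is uniform in
$A$, even for $3$-by-$3$ matrices and $r=2$.

\subsection{The Second Example}

Let $L$ be even and $m=n=4^L$. For a real function $f$ on the group
$\mathbb Z_4^L$, let $T_f$ be the matrix with entries $f(x-y)/n$, where
$x,y\in\mathbb Z_4^L$. Put
\begin{equation}\label{ex2}
z_t(x)=\cos\frac{\pi x_t}{2},\qquad \phi=\sum_{s\ne t}z_sz_t,\qquad
A=\big(T_{3L/4+\phi}\big)_+,
\end{equation}
where the sum is over ordered pairs, and take $r=1+2L(L-1)$.

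\begin{theorem}\label{th4}
For all sufficiently large even $L$, the input \eqref{ex2} satisfies
\[
\|X_k-X_\infty\|_F\ge\tfrac18\|A\|_F\qquad\text{for all }k\le e^{\sqrt r/15}.
\]
On the other hand, $\|X_k-Y_k\|_F$ and $\|X_k-X_{k-1}\|_F$ are at most
$e^{-\sqrt r/23}\|A\|_F$ for all $k\ge1$.
\end{theorem}

Thus a stopping test based on the residual or on the step length can be passed at
the first iteration, with an exponentially small tolerance, while the limit is
still far away.

\section{Concluding Remarks}

We have found the worst-case rate of Algorithm \ref{ag1} for every matrix size,
up to factors that depend only on the rank.

After the first step, the proofs of Theorems \ref{th2} and \ref{th3} use the
truncated SVD only through Proposition \ref{pr1} below. That proposition also
holds if, for $k\ge1$, we take $Y_{k+1}$ to be whichever of $P_kX_k$ and $X_kQ_k$
is closer to $X_k$. Here $P_k$ and $Q_k$ are the projectors of $Y_k$. This variant
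needs only one SVD of a full matrix, and it has the same worst-case rate.

Several questions remain open.
\begin{enumerate}
\item For accuracy $1/8$ and unrestricted size, our bounds on the number of steps
are $\exp(c\sqrt r)$ from below and $\exp(Cr\log r)$ from above. What is the true
growth in $r$?
\item Our constants are large, and we have not optimized the powers of $r$. What
are the best powers in Theorem \ref{th2}?
\item Does a bound independent of the size hold for the tangent space method of
\cite{SNJ}, or for the tensor method of \cite{JNPS}?
\end{enumerate}

\section*{Supplementary Information}

We prove three propositions and then Theorems \ref{th1}--\ref{th4}. The first
proposition uses the three-point property of convex projections; see
\cite{CT,ZL}.

\begin{proposition}\label{pr1}
Let $g_0=0$ and $g_k=g(Y_k)$ for $k\ge1$. For all $k\ge0$ we have
$\|Y_{k+1}\|_F\le\|A\|_F$ and
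\begin{equation}\label{desc}
\|X_{k+1}-X_k\|_F^2+g_k^2\le\eps_k^2-\eps_{k+1}^2 .
\end{equation}
Hence $\eps_k$ is nonincreasing, and for every integer $t\ge1$,
\begin{equation}\label{path}
\sum_{j=k}^{k+t-1}\|X_{j+1}-X_j\|_F\le\sqrt t\,\eps_k .
\end{equation}
\end{proposition}

\begin{proof}
Neither projection increases the Frobenius norm. Since $X_{k+1}$ is the
projection of $Y_{k+1}$ onto a convex set that contains $X_k$,
\[
\|X_{k+1}-X_k\|_F^2+\eps_{k+1}^2\le\|X_k-Y_{k+1}\|_F^2 .
\]
For $k=0$ this is \eqref{desc}. For $k\ge1$, the matrix $P_kX_k$ has rank at most
$r$, and $X_k-P_kX_k=(I-P_k)(Y_k)_-$. Therefore
\[
\|X_k-Y_{k+1}\|_F^2\le\eps_k^2-\|P_k(Y_k)_-\|_F^2 .
\]
The same argument applies to $X_kQ_k$, and \eqref{desc} follows. Summing
\eqref{desc} and using the Cauchy--Schwarz inequality gives \eqref{path}.
\end{proof}

The quantity $g(Y)$ involves sums with both signs, so it could be small through
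cancellation. The next proposition finds a factorization in which $g(Y)$ controls
sums of nonnegative terms. The device of minimizing over changes of basis, and
reading the first order condition as an isotropy condition, comes from convex
geometry; see \cite{GM}.

\begin{proposition}\label{pr2}
Suppose that $\rank(Y)\le r$, that $\|Y\|_F\le1$, that $Y$ has no zero row or
column, and that $N=Y_-\ne0$. Then there are unit vectors $u_i,v_j\in\R^r$ and
positive vectors $\rho,\kappa$ such that
$Y_{ij}=\rho_i\kappa_j\langle u_i,v_j\rangle$ and
\[
\|\rho\|^2,\ \|\kappa\|^2\le4r,\qquad
\|N^T\rho\|^2,\ \|N\kappa\|^2\le2^{14}r^5g(Y)^2 .
\]
\end{proposition}

\begin{proof}
Write $g=g(Y)$. We have $\|N\|_F^2=-\langle N,Y\rangle=-\langle PN,Y\rangle\le g$,
so $g>0$. Put $\lambda=(8r)^4g^2$.

Consider the factorizations $Y=UV^T$ in which $U$ and $V$ have $r$ columns. No
row of $U$ or $V$ is zero. We can therefore write the rows as $\rho_iu_i^T$ and
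$\kappa_jv_j^T$, with $\rho_i,\kappa_j>0$ and unit vectors $u_i,v_j$. Choose a
factorization that minimizes
\[
\Phi=\|N^T\rho\|^2+\lambda\|\rho\|^2+\|N\kappa\|^2+\lambda\|\kappa\|^2 .
\]
A minimizer exists because $\Phi$ is continuous and coercive in $(U,V)$. Define
the nonnegative vectors
\[
a=(NN^T+\lambda I)\rho,\qquad b=(N^TN+\lambda I)\kappa .
\]
Differentiating $\Phi$ along $(Ue^{tS},Ve^{-tS})$ at $t=0$, for all symmetric
$S$, gives
\[
\sum_ia_i\rho_i\,u_iu_i^T=\sum_jb_j\kappa_j\,v_jv_j^T=:H .
\]
Let $T=\tr H=a^T\rho=b^T\kappa$. Then
\[
T=\|N^T\rho\|^2+\lambda\|\rho\|^2=\|N\kappa\|^2+\lambda\|\kappa\|^2=\Phi/2,
\]
so it is enough to prove that $T\le4r\lambda$.

If $\lambda\ge1$, compare with the factorization obtained from the SVD by giving
the square roots of the singular values to each factor. There
$\|\rho\|^2=\|\kappa\|^2\le\sqrt r$. As $\|N\|_2\le1$, we get
$T\le\sqrt r(1+\lambda)\le2r\lambda$. If $T\le\lambda$ there is nothing to prove.
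We may thus assume that $\lambda<1$ and $T>\lambda$, so that $\lambda\le T^{2/3}$.

Using both expressions for $H$, and $|Y_{ij}|=Y_{ij}+2N_{ij}$, we obtain
\begin{equation}\label{iso}
\frac{T^2}{r}\le\tr H^2=\sum_{i,j}a_ib_j\rho_i\kappa_j\langle u_i,v_j\rangle^2
\le\sum_{i,j}a_ib_j|Y_{ij}|=a^TYb+2a^TNb .
\end{equation}

\noindent(i) (The term $a^TYb$.) By the Cauchy--Schwarz inequality,
\[
\|Pa\|\le g\|N^T\rho\|+\lambda\|\rho\|\le\sqrt{(g^2+\lambda)T}\le\sqrt{2\lambda T}.
\]
The same bound holds for $\|Qb\|$. Hence $a^TYb=(Pa)^TY(Qb)\le2\lambda T$.

\medskip
\noindent(ii) (The term $a^TNb$.) Entrywise, $0\le N\le\rho\kappa^T$, and so
\[
0\le N^TNN^T\le(N^T\rho)(N\kappa)^T .
\]
The spectral norm is monotone on nonnegative matrices. Therefore
$\|N\|_2^3\le\|N^T\rho\|\,\|N\kappa\|\le T$. It follows that
\[
\|a\|^2\le\|NN^T+\lambda I\|_2\;a^T\rho\le2T^{5/3},
\]
and likewise $\|b\|^2\le2T^{5/3}$. Let $n_i^T$ and $y_i^T$ be the $i$-th rows of
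$N$ and $Y$. Since $Qy_i=y_i$ and $|Y_{ij}|\le\rho_i\kappa_j$,
\[
\|n_i\|^2=-\langle n_i,y_i\rangle=-\langle Qn_i,y_i\rangle
\le\|Qn_i\|\,\rho_i\|\kappa\| .
\]
We also have $\sum_i\|Qn_i\|^2\le g^2$ and $\|\kappa\|^2\le T/\lambda$. Thus
\begin{align*}
a^TNb\le\|b\|\sum_ia_i\|n_i\|
&\le\|b\|\,\|\kappa\|^{1/2}\Big(\sum_ia_i\|Qn_i\|\Big)^{1/2}
\Big(\sum_ia_i\rho_i\Big)^{1/2}\\
&\le\|b\|\,\big(\|\kappa\|\,\|a\|\,g\,T\big)^{1/2}
\le2^{3/4}\Big(\frac{g^2}{\lambda}\Big)^{1/4}T^2\le\frac{T^2}{4r}.
\end{align*}

Now \eqref{iso} gives $T^2/r\le2\lambda T+T^2/(2r)$, that is, $T\le4r\lambda$.
\end{proof}

The third proposition is a packing bound. It adapts to cones the argument of
Dudley \cite{Dud} and of Bronshtein and Ivanov \cite{BI} for the approximation of
convex bodies. The passage from a pair of vectors to their difference is Minty's
parametrization \cite{Min}.

\begin{proposition}\label{pr3}
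Let $d\ge6$, and let $u_t,v_t\in\R^d$ be finitely many unit vectors. Suppose that
the numbers $h_t=-\langle u_t,v_t\rangle$ are positive and nonincreasing, and that
\[
\langle u_s,v_t\rangle\ge-h_s/4,\qquad\langle u_t,v_s\rangle\ge-h_s/4\qquad(s<t).
\]
Then $\sum_th_t^{(d-2)/2}\le324\cdot6^{d-2}$.
\end{proposition}

\begin{proof}
Let $D_t=\{\alpha u_t-\beta v_t:\ 1\le\alpha,\beta\le6/5\}$. For $s<t$, a point of
$D_s$ minus a point of $D_t$ has the form $x-y$, where $x=\alpha u_s-\alpha'u_t$,
$y=\beta v_s-\beta'v_t$, and all four coefficients lie in $[1,6/5]$. Expanding the
inner product gives
\[
\|x-y\|^2\ge-4\langle x,y\rangle
\ge4\Big(h_s-2\cdot\frac{36}{25}\cdot\frac{h_s}{4}\Big)>h_s .
\]
Let $E_t$ be the set of points within distance $\sqrt{h_t}/2$ of $D_t$. These
sets are pairwise disjoint, and they lie in the ball of radius $3$ about the
origin.

Let $\omega_d$ be the volume of the unit ball in $\R^d$. We claim that
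\begin{equation}\label{vol}
\operatorname{vol}(E_t)\ge\frac{\omega_d}{36}\Big(\frac{\sqrt{h_t}}2\Big)^{d-2}.
\end{equation}
If $h_t>1/2$, this holds because $E_t$ contains a ball of radius $\sqrt{h_t}/2$.
If $h_t\le1/2$, then $D_t$ is a parallelogram of area
$\frac1{25}\sqrt{1-h_t^2}\ge\frac1{30}$. The set $E_t$ contains the product of
$D_t$ with an orthogonal $(d-2)$-dimensional ball of radius $\sqrt{h_t}/2$. Since
$\omega_{d-2}=\frac{d}{2\pi}\omega_d\ge\frac56\omega_d$, we again get \eqref{vol}.
Summing \eqref{vol} and comparing with $3^d\omega_d$ completes the proof.
\end{proof}

\vspace{3mm}
\noindent
{\bf Proof of Theorem \ref{th1}}:
We may assume that $N=Y_-\ne0$. Delete the zero rows and columns of $Y$. This
changes neither $\|N\|_F$ nor $g(Y)$, and leaves at most $n$ columns. Take the
factorization of Proposition \ref{pr2}, and put
\[
h_{ij}=\frac{N_{ij}}{\rho_i\kappa_j}=\langle u_i,v_j\rangle_-,\qquad
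p_i=\sum_j\kappa_j^2h_{ij},\qquad q_j=\sum_i\rho_i^2h_{ij}.
\]
Then $\rho_ip_i=(N\kappa)_i$ and $\kappa_jq_j=(N^T\rho)_j$. We assign the weight
$\rho_i^2$ to row $i$ and the weight $\kappa_j^2$ to column $j$. Call the entry
$(i,j)$ \emph{heavy} if $h_{ij}>\ell(p_i+q_j)$, and \emph{light} otherwise.

\medskip
\noindent(i) (Light entries.) These satisfy
\[
\sum_{\rm light}N_{ij}^2\le\ell\sum_{i,j}\rho_i^2\kappa_j^2h_{ij}(p_i+q_j)
=\ell\big(\|N\kappa\|^2+\|N^T\rho\|^2\big)\le2^{15}r^5\ell\,g(Y)^2 .
\]

\noindent(ii) (Selection of heavy entries.) We make a greedy selection, as in
Vitali's covering lemma. At step $t$, consider the heavy entries whose row and
column are both still present, and stop if there are none. Choose one, say
$(i_t,j_t)$, for which $h_{ij}$ is largest, and call this value $h_t$. Remove all
remaining rows $i$ with $h_{ij_t}>h_t/4$ and all remaining columns $j$ with
$h_{i_tj}>h_t/4$.

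Row $i_t$ and column $j_t$ are among those removed, so there are at most $n$
steps. The numbers $h_t$ are positive and nonincreasing. For $s<t$, row $i_t$ and
column $j_t$ survived step $s$, so $h_{i_tj_s}\le h_s/4$ and $h_{i_sj_t}\le h_s/4$.
Proposition \ref{pr3} therefore applies to the vectors
$u_{i_t},v_{j_t}\in\R^r\subseteq\R^d$.

Let $W_t$ be the total weight of the rows and columns removed at step $t$. By the
definitions of $p_i$ and $q_j$, and because $(i_t,j_t)$ is heavy,
\[
W_t\le\frac{4(q_{j_t}+p_{i_t})}{h_t}\le\frac4\ell .
\]
Moreover $\sum_tW_t\le\|\rho\|^2+\|\kappa\|^2\le8r$. The numbers
$\theta_t=\ell W_t/4$ thus satisfy
\[
0\le\theta_t\le1,\qquad\sum_t\theta_t\le\min\{2r\ell,n\}\le2r\min\{\ell,n\}.
\]

\noindent(iii) (Contribution of heavy entries.) Charge each heavy entry to the
first step at which its row or its column is removed. An entry charged to step $t$
was a candidate at that step, so $h_{ij}\le h_t$. Suppose that row $i$ is removed
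at step $t$ and contains such an entry. That entry is heavy, so $p_i\le h_t/\ell$.
The entries of this row that are charged to step $t$ therefore contribute at most
\[
\rho_i^2h_t\sum_j\kappa_j^2h_{ij}=\rho_i^2h_tp_i\le\rho_i^2h_t^2/\ell
\]
to $\|N\|_F^2$. Columns are treated in the same way. Since
$4/(d-2)+2\gamma=1$, H\"older's inequality and Proposition \ref{pr3} give
\begin{align*}
\sum_{\rm heavy}N_{ij}^2\le\frac4{\ell^2}\sum_t\theta_th_t^2
&\le\frac4{\ell^2}\Big(\sum_th_t^{(d-2)/2}\Big)^{4/(d-2)}
\Big(\sum_t\theta_t\Big)^{2\gamma}\\
&\le\frac{4\cdot324\cdot6^4\cdot2r\min\{\ell,n\}^{2\gamma}}{\ell^2}
\le2^{22}r\,\frac{\psi(\ell)^2}{\ell}.
\end{align*}
Adding the bound in (i) proves the theorem. $\quad\Box$

\medskip
The last step explains the threshold at rank six. The Frobenius norm requires a
bound on $\sum_th_t^2$, and packing in $\R^6$ bounds exactly this sum.

\vspace{3mm}
\noindent
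{\bf Proof of Theorem \ref{th2}}:
By homogeneity we may take $\|A\|_F=1$. Put $K=2^{15}r^5$ and
$\xi_\ell=2^{22}r\psi(\ell)^2/\ell$. Then $\xi_1\ge1$ and
$\xi_\ell\le4\xi_{2\ell}$. Theorem \ref{th1} and \eqref{desc} give
\begin{equation}\label{rec}
\eps_{k+1}^2-\xi_\ell\le\Big(1-\frac1{K\ell}\Big)\big(\eps_k^2-\xi_\ell\big)
\qquad(k,\ell\ge1).
\end{equation}

Let $k_\ell=1+4K(\ell-1)$. We show by induction that $\eps_{k_\ell}^2\le2\xi_\ell$
for $\ell=1,2,4,\dots$. This holds for $\ell=1$ because $\eps_1\le1$. If it holds
for $\ell$, then $\eps_{k_\ell}^2-\xi_{2\ell}\le7\xi_{2\ell}$. Apply \eqref{rec}
with parameter $2\ell$ for the next $k_{2\ell}-k_\ell=4K\ell$ steps. This gives
$\eps_{k_{2\ell}}^2-\xi_{2\ell}\le7e^{-2}\xi_{2\ell}\le\xi_{2\ell}$, which
completes the induction.

Given $k\ge1$, let $\ell$ be the largest power of two with $k_\ell\le k$. Then
$\ell\le k\le8K\ell$, and
\[
\eps_k^2\le2\xi_\ell\le2^{23}r\,(8K)^2\,\frac{\min\{k,n\}^{2\gamma}}{k^2}.
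\]
This proves (1).

Next apply \eqref{path} to each block $2^ik\le j<2^{i+1}k$. By (1) and
\eqref{scale},
\[
\sum_{j\ge k}\|X_{j+1}-X_j\|_F\le\sum_{i\ge0}\sqrt{2^ik}\,\eps_{2^ik}
\le Cr^6\psi(k)\sum_{i\ge0}2^{-2i/(d-2)} .
\]
The last sum is at most $d\le6r$. Hence $X_k$ converges to a nonnegative matrix
$X_\infty$, and (2) holds. Since $\eps_k\to0$, the matrices $Y_k$ have the same
limit, so $X_\infty\in\mathcal V_r$.

Finally, \eqref{path} and (2) give
$\|A-X_\infty\|_F\le\sqrt k\,\eps_0+Cr^7k^{-2/(d-2)}$ for all $k\ge1$. If
$\eps_0=0$, let $k\to\infty$. Otherwise $0<\eps_0\le1$, and the choice
$k=\lceil\eps_0^{-2(d-2)/(d+2)}\rceil$ gives (3). $\quad\Box$

\vspace{3mm}
\noindent
{\bf Proof of Theorem \ref{th3}}:
Let $Z$ be given by \eqref{ex1}. We first bound its distance to $\mathcal V_r$.
Its leading $r$-by-$r$ block $B$ is the Gram matrix of the basis $w_1,\dots,w_r$.
So $B$ is invertible and depends only on $r$. The vectors
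$y_s=(\langle w_i,u_s\rangle)_{i\le r}$ and $z_s=(\langle w_i,v_s\rangle)_{i\le r}$
have norm at most $2\sqrt r$, and
\[
y_s^TB^{-1}z_s=\langle u_s,v_s\rangle=-h .
\]
The map $(B',y,z)\mapsto y^T(B')^{-1}z$ is Lipschitz when $B'$ is near $B$ and
$y,z$ are bounded. Hence there is $\beta\in(0,1]$, depending only on $r$, such that
\begin{equation}\label{near}
\|B'-B\|_F^2+\|y-y_s\|^2+\|z-z_s\|^2<\beta^2h^2
\end{equation}
implies that $B'$ is invertible and $y^T(B')^{-1}z<0$.

Let $X\in\mathcal V_r$ and $1\le s\le p$. Write the submatrix of $X$ on the rows
and columns $1,\dots,r,r+s$ as
\[
\begin{pmatrix}B'&\tau z\\ \tau y^T&\zeta\end{pmatrix}.
\]
This submatrix is singular. If \eqref{near} held, we would have
$\zeta=\tau^2y^T(B')^{-1}z<0$, which is impossible. So the reverse of \eqref{near}
holds for every $s$. Multiply these $p$ inequalities by $\tau^2$ and add them.
Since $\tau^2p\le1$, the left side of the result is at most $\|X-Z\|_F^2$. Thus
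\[
\dist(Z,\mathcal V_r)\ge\beta\tau h\sqrt p,\qquad\text{while}\qquad
\|Z_-\|_F=\tau^2h\sqrt p .
\]

Now take $\tau=\beta/(8\sqrt k)$. The positive matrices $A$ with
$\|A-Z\|_F<2\tau^2h\sqrt p$ form a nonempty open set. For each of them
$\eps_0\le\|A-Z\|_F$, so \eqref{path} gives
\[
\|X_k-Z\|_F\le(1+\sqrt k)\|A-Z\|_F\le\tfrac12\beta\tau h\sqrt p .
\]
Therefore
\[
\dist(X_k,\mathcal V_r)\ge\frac{\beta^2}{16}\cdot\frac{h\sqrt p}{\sqrt k}.
\]
By the choice of $p$ and $h$, and since $n-r\ge n/(r+1)$, the number $h\sqrt p$ is
at least $\min\{k,n\}^\gamma$ times a positive constant depending only on $r$. Each
factor in \eqref{ex1} has squared Frobenius norm at most $2r+2$, so
$\|A\|_F\le2r+3$. This proves the first assertion, with some constant $c_r'>0$.

For the second assertion, let $M\ge2$ be an integer. Passing through $X_{Mk}$ and
using \eqref{path}, Theorem \ref{th2}(2) and \eqref{scale}, we get
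\[
c_r'\psi(k)\|A\|_F\le\|X_k-X_\infty\|_F
\le\sqrt{Mk}\,\eps_k+Cr^7M^{-2/(d-2)}\psi(k)\|A\|_F .
\]
Choose $M$, depending only on $r$, so that $Cr^7M^{-2/(d-2)}\le c_r'/2$. Both
assertions then hold with $c_r=c_r'/(2\sqrt M)$. $\quad\Box$

\vspace{3mm}
\noindent
{\bf Proof of Theorem \ref{th4}}:
Let $\mathbb E$ denote the average over $\mathbb Z_4^L$. The characters of the
group diagonalize every $T_f$. The eigenvalues of $T_f$ are the Fourier
coefficients of $f$, and $\|T_f\|_F^2=\mathbb Ef^2$.

Let $\Omega\subset\mathbb Z_4^L$ be the set of frequencies with exactly two nonzero
coordinates, each equal to $\pm1$. Then $|\Omega|=2L(L-1)=r-1$. The Fourier
coefficients of $\phi$ are $1/2$ on $\Omega$ and zero elsewhere. So $T_1$ and
$T_\phi$ are orthogonal in the Frobenius inner product, $\|T_1\|_F=1$, and
$\|T_\phi\|_F^2=L(L-1)/2$. Let $\Pi$ be the plane that they span. Also
\[
\phi=\Big(\sum_tz_t\Big)^2-\sum_tz_t^2\ge-L ,
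\]
with equality when half of the $z_t$ equal $1$ and the others equal $-1$.

\medskip
\noindent(i) (The residuals are small.) Put $Y_0=T_{3L/4+\phi}$, which has rank
$r$, and $\eta=\|A-Y_0\|_F$. The function $3L/4+\phi$ is at least $-L/4$, and it is
negative only where $\sum_tz_t^2>3L/4$. This sum has the binomial distribution with
parameters $L$ and $1/2$. By Hoeffding's inequality the event has probability at
most $e^{-L/8}$. Hence
\[
\eta\le\tfrac14Le^{-L/16}.
\]
We take $L$ so large that $\eta<1/8$. Since $\eps_0\le\eta$, Proposition \ref{pr1}
shows that all residuals and all step lengths are at most $\eta$. As
$\|A\|_F\ge\mathbb E(3L/4+\phi)_+\ge3L/4$ and $r\le2L^2$, the second assertion of
the theorem follows.

\medskip
\noindent(ii) (The low rank iterates stay in $\Pi$.) The matrix
$G=\frac34T_{L+\phi}$ is nonnegative and lies in $\Pi$. We prove by induction that
\[
Y_k\in\Pi,\qquad\|Y_k-G\|_F\le\tfrac14\|T_\phi\|_F\qquad(k\ge0).
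\]
This holds for $k=0$ because $Y_0-G=\frac14T_\phi$. If it holds for $k$, then
$Y_k=T_{a+b\phi}$ with $a\ge L/2$ and $b\ge1/2$. The Fourier coefficients of
$a+b\phi$ are then at least $1/4$ on $\{0\}\cup\Omega$, and zero elsewhere.

We have $X_k=T_f$ with $f=(a+b\phi)_+$. Each Fourier coefficient of $f$ differs
from that of $a+b\phi$ by at most $\|X_k-Y_k\|_F\le\eta<1/8$. So the truncated SVD
of $X_k$ is unique, and it keeps exactly the frequencies in $\{0\}\cup\Omega$. The
function $f$ is invariant under permutations and sign changes of the coordinates.
These maps act transitively on $\Omega$, so the coefficients of $f$ on $\Omega$ are
all equal. It follows that $Y_{k+1}$ is the orthogonal projection of $X_k$ onto
$\Pi$. This projection and the map $Y\mapsto Y_+$ are both nonexpansive, and both
fix $G$. This completes the induction.

\medskip
\noindent(iii) (The limit is far away.) By (ii) and Theorem \ref{th2},
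$X_\infty=T_{a+b\phi}$ for some $a,b$. This matrix is nonnegative and $\phi$ takes
the value $-L$, so $a\ge Lb$. By the Cauchy--Schwarz inequality,
\[
\frac L4\le\Big(a-\frac{3L}4\Big)-L(b-1)
\le\|X_\infty-Y_0\|_F\Big(1+\frac{2L}{L-1}\Big)^{1/2}.
\]
Since $\|A\|_F^2\le\|Y_0\|_F^2\le17L^2/16$, we obtain
\[
\|X_\infty-Y_0\|_F\ge\big(51^{-1/2}-o(1)\big)\|A\|_F\qquad(L\to\infty).
\]
If $k\le e^{\sqrt r/15}$, then $k\le e^{L/10}$, and \eqref{path} gives
\[
\|X_k-Y_0\|_F\le(1+e^{L/20})\,\eta=o(1)\,\|A\|_F .
\]
As $51^{-1/2}>1/8$, the first assertion follows for all large even $L$.
$\quad\Box$

\begin{thebibliography}{99}

\bibitem{AC} F. Andersson and M. Carlsson, Alternating projections on
nontangential manifolds, \emph{Constr. Approx.} 38 (2013).

\bibitem{ABRS} H. Attouch, J. Bolte, P. Redont and A. Soubeyran, Proximal
alternating minimization and projection methods for nonconvex problems: an approach
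based on the Kurdyka--{\L}ojasiewicz inequality, \emph{Math. Oper. Res.} 35 (2010).

\bibitem{BI} E. M. Bronshtein and L. D. Ivanov, The approximation of convex sets by
polyhedra, \emph{Siberian Math. J.} 16 (1975).

\bibitem{Bud} S. Budzinskiy, Quasioptimal alternating projections and their use in
low-rank approximation of matrices and tensors, arXiv:2308.16097.

\bibitem{CSZ} R. Chen, D. Sun and L. Zhang, On error bounds for rank-constrained
affine matrix sets, arXiv:2510.01709.

\bibitem{CT} I. Csisz\'ar and G. Tusn\'ady, Information geometry and alternating
minimization procedures, \emph{Statist. Decisions}, Suppl. 1 (1984).

\bibitem{Dud} R. M. Dudley, Metric entropy of some classes of sets with
differentiable boundaries, \emph{J. Approx. Theory} 10 (1974).

\bibitem{GM} A. A. Giannopoulos and V. D. Milman, Extremal problems and isotropic
positions of convex bodies, \emph{Israel J. Math.} 117 (2000).

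\bibitem{JNPS} T.-X. Jiang, M. K. Ng, J. Pan and G. Song, Nonnegative low rank
tensor approximation and its application to multi-dimensional images,
arXiv:2007.14137.

\bibitem{LS} D. D. Lee and H. S. Seung, Learning the parts of objects by
non-negative matrix factorization, \emph{Nature} 401 (1999).

\bibitem{LLM} A. S. Lewis, D. R. Luke and J. Malick, Local linear convergence for
alternating and averaged nonconvex projections, \emph{Found. Comput. Math.} 9 (2009).

\bibitem{MB} S. A. Matveev and S. Budzinskiy, Sketching for low-rank nonnegative
matrix approximation: numerical study, arXiv:2201.11154.

\bibitem{Min} G. J. Minty, Monotone (nonlinear) operators in Hilbert space,
\emph{Duke Math. J.} 29 (1962).

\bibitem{NR} D. Noll and A. Rondepierre, On local convergence of the method of
alternating projections, \emph{Found. Comput. Math.} 16 (2016).

\bibitem{RW} M. R\"ockner and F.-Y. Wang, Weak Poincar\'e inequalities and
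$L^2$-convergence rates of Markov semigroups, \emph{J. Funct. Anal.} 185 (2001).

\bibitem{SN} G.-J. Song and M. K. Ng, Nonnegative low rank matrix approximation for
nonnegative matrices, arXiv:1912.06836.

\bibitem{SNJ} G. Song, M. K. Ng and T.-X. Jiang, Tangent space based alternating
projections for nonnegative low rank matrix approximation, arXiv:2009.03998.

\bibitem{WBQZ} Y. Wu, S. Becker, J. Qiu and X. Zhang, Nonnegative low-rank matrix
correction under an orthogonality constraint in conservative Vlasov simulations,
arXiv:2607.26272.

\bibitem{ZL} Z. Zhu and X. Li, Convergence analysis of alternating projection method
for nonconvex sets, arXiv preprint, 2018.

\end{thebibliography}

\end{document}
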